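\documentclass[10pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{problem}{Problem Statement}
\newcommand{\real}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\kb}{\overline{k}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dlo}{\underline{d}}
\newcommand{\dup}{\overline{d}}

\begin{document}
\title{Reproducibility of the Sampling Times of Linear Stochastic Periodic Event-Triggered Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
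\maketitle

\begin{abstract}
It is tempting to regard the sampling times of a stable Event-Triggered Control (ETC) loop as being determined, after a transient, by the disturbance. We characterize when this is true. We consider linear periodic ETC (PETC) with Lebesgue sampling, a finite maximum intersampling time, non-degenerate Gaussian noise, and a gain that is stabilizing when a sample is sent at every check. The answer depends on the \emph{replayed system}, which is the noise-free plant run on the sampling times of the noisy one. Copies of the loop that share their noise eventually sample at identical times, from all initial states, if and only if the top Lyapunov exponent of the replayed system is negative. For a uniformly distributed initial state, the entropy per sample of the sampling times given the noise is the sum of the positive exponents. A copy that receives the noise with an independent Gaussian error of relative size $\eta\to0$ decides wrongly at a fraction $\eta^{\min\{1,\kappa\}+o(1)}$ of the checks, where $\kappa$ is the critical order of moment stability of the replayed system. For every controllable scalar plant, stabilizing gains produce every $\kappa\in[0,\infty]$, as well as a positive Lyapunov exponent.
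\end{abstract}

\section{Introduction}
In Event-Triggered Control (ETC), a sensor transmits when a condition on the state is met \cite{astrom}; in periodic ETC (PETC), the condition is tested on a fixed time grid \cite{heemels}. Under process noise, the resulting traffic is random. Suppose that we run the same loop twice, with the same realization of the noise. \emph{Do we get the same sampling times?} The answer matters for two reasons: a) if it is negative, then even a perfect record of the disturbance does not let a simulation reproduce the traffic, and b) if it is positive, then identical loops exposed to a common disturbance end up competing for the network at every transmission.

One line of research on ETC traffic studies its \emph{probability law}. Communication rates are computed in \cite{demirel} for deadbeat control and in \cite{zhang} for scalar systems with a model-based estimator. Delimpaltadakis, Laurenti and Mazo \cite{source} treat general linear stochastic PETC with a zero-order hold. They describe the samples and intersampling times as a Markov process, the \emph{sampling behaviour}, and bound expected rewards over it through interval Markov chains. These works concern a single loop, and they do not say how its traffic depends on the realization of the noise.

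A second line studies the \emph{dynamics} of the traffic of noise-free loops \cite{rajan,gleizer}. In particular, Gleizer and Mazo \cite{gleizer} show that quadratic triggering conditions can generate chaotic traffic, and they bound its entropy from above with abstractions. They also prove that a periodic pattern to which an exponentially stable PETC loop converges is itself a stabilizing schedule. Noise is absent from this analysis.

In this work, we answer the question for the model of \cite{source}, in any dimension, assuming that the gain is stabilizing when every check results in a transmission. We record the sampling times of the noisy loop and use them as a schedule for the noise-free plant. This \emph{replayed system} is a product of random matrices. Let $\lambda_1\geq\dots\geq\lambda_n$ be its Lyapunov exponents, and let $\kappa$ be the supremum of the orders $p$ for which its $p$-th moment decays exponentially. The contributions are:
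\begin{itemize}
\item Loops with common noise eventually share all their sampling times, from all initial states, if and only if $\lambda_1<0$ (Theorem \ref{thm:lock}).
\item For a uniformly distributed initial state, the traffic has entropy $\sum_j\max\{\lambda_j,0\}$ per sample given the noise (Theorem \ref{thm:entropy}).
\item An independent Gaussian error of relative size $\eta\to0$ in the noise changes a fraction $\eta^{\min\{1,\kappa\}+o(1)}$ of the sampling decisions (Theorem \ref{thm:mismatch}).
\item For every controllable scalar plant, suitable stabilizing gains give every value of $\kappa$, and also $\lambda_1>0$ (Theorem \ref{thm:scalar}). Thus, a stable scalar loop can generate a schedule that is destabilizing when replayed.
\end{itemize}

These results have counterparts for random dynamical systems, from which we borrow several ideas. Synchronization by noise is derived from local stability and global contraction in \cite{baxendale,fgs,newman}. The entropy formula is of Pesin's type; see \cite{ly} for random diffeomorphisms, and \cite{mane} for volume estimates of the kind that we use. The zero of a moment Lyapunov function is known to govern tails of linear recursions \cite{kesten} and distances between nearby trajectories \cite{bs,pikovsky}. In neuroscience, Lyapunov exponents are used to assess the reliability of spike times \cite{lin}, to bound their entropy given the input \cite{lajoie}, and to control discretization errors \cite{dou}.

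The cited synchronization theorems assume continuous dependence on the initial state, and \cite{ly,bs} assume smoothness. PETC has neither property: two states that are arbitrarily close may take different decisions and then separate by a fixed amount, even if every sampled-data transition matrix is a contraction. The main difficulty is to count these separations and the time needed to recover from them. They are also the reason why the exponent saturates at $1$. Our results need no invertibility or irreducibility of the transition matrices, and they include the critical case $\lambda_1=0$. To our knowledge, they are the first on the pathwise reproducibility of stochastic PETC traffic.

\section{Preliminaries}
\subsection{Notation}
We write $|\cdot|_\infty$ for the maximum norm and $|\cdot|$ for a Euclidean norm on $\real^n$ that is fixed in Section \ref{sec:petc}. The operator norm $\|\cdot\|$, the singular values $\sigma_1\geq\dots\geq\sigma_n$ and the balls $\ball_R=\{x:|x|\leq R\}$ refer to the latter. A matrix is \emph{Schur} if its spectral radius is less than $1$. We set $a^+=\max\{a,0\}$. Logarithms are natural, $H(\cdot\,|\,\cdot)$ is conditional entropy, $H_2$ is the binary entropy function, and $H_2^{-1}$ is its inverse with values in $[0,1/2]$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on time indices or on the parameter $\eta$.

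\subsection{Three Classical Theorems}\label{sec:classical}
\begin{itemize}
\item \emph{Harris' theorem} \cite{hm}. Suppose that a Markov chain on $\real^n$ satisfies $\E_x|x_1|\leq\rho|x|+C$ with $\rho<1$, and that, for each ball, the one-step laws from its points dominate a common non-zero measure. Then the chain has a unique invariant law, this law has a finite first moment, and the chain converges to it in total variation from every initial state.
\item \emph{Oseledets' theorem} \cite{ruelle}. Let $(A_i)$ be a bounded, stationary and ergodic sequence of $n\times n$ matrices, possibly singular. There are constants $\lambda_1\geq\dots\geq\lambda_n\geq-\infty$ such that, almost surely (a.s.), $\frac1N\log\sigma_j(A_N\cdots A_1)\to\lambda_j$, and $\frac1N\log|A_N\cdots A_1y_j|\to\lambda_j$ for some random basis $y_1,\dots,y_n$.
\item \emph{The Krein--Rutman theorem} \cite{deimling}. Suppose that a compact operator on $C([-R,R])$ maps non-zero non-negative functions to strictly positive ones. Then its spectral radius is an eigenvalue with a strictly positive eigenfunction. We also use that the spectral radius is norm-continuous on compact operators \cite{newburgh}.
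\end{itemize}

\section{Reproducibility of Sampling Times: Framework and Problem Statement}
\subsection{The PETC Loop}\label{sec:petc}
We use the model of \cite{source}, with time scaled so that the checking period is $1$. The state $\zeta(t)\in\real^n$ and the sampling times $0=t_0<t_1<\dots$ obey
\begin{equation}\label{eq:petc}
\begin{aligned}
d\zeta(t)&=A\zeta(t)dt+BK\zeta(t_i)dt+B_wdW(t),\qquad t\in[t_i,t_{i+1}),\\
t_{i+1}&=t_i+\min\big\{k\in\{1,\dots,\kb\}:\ |\zeta(t_i+k)-\zeta(t_i)|_\infty>\epsilon\ \text{ or }\ k=\kb\big\},
\end{aligned}
\end{equation}
where $W$ is a standard Wiener process. The samples $x_i=\zeta(t_i)$ and the intersampling times $s_i=t_i-t_{i-1}$ form the sampling behaviour. We denote its law by $\pr_x$ when $x_0=x$, and by $\pr_\nu$ when $x_0$ has law $\nu$. The sampled-data transition matrices are
\[
M_s=e^{As}+\int_0^se^{Ar}dr\,BK .
\]
\begin{assumption}\label{ass}
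The following hold throughout:
\begin{enumerate}
\item $(A,B_w)$ is controllable.
\item $\epsilon>0$ and $2\leq\kb<\infty$.
\item $M_1$ is Schur.
\end{enumerate}
\end{assumption}
Item 1 is the non-degeneracy condition of \cite{source}, and item 2 excludes periodic sampling. By item 3, we can choose the Euclidean norm so that $\|M_1\|\leq\rho$ for some $\rho\in(0,1)$, and the matrix $D=M_1-I$ is invertible.

From now on, $t$ is an integer. Let $b_t=1$ if $t$ is a sampling time, and $b_t=0$ otherwise. Write $\zeta_t=\zeta(t)$, and let $\hat\zeta_t$ be the value held after the check at time $t$. The error $e_t=\zeta_t-\hat\zeta_t$ always lies in the cube $\Phi=[-\epsilon,\epsilon]^n$. With $F=e^A$ and $G=M_1-F$, we have
\begin{align}
\zeta_{t+1}&=F\zeta_t+G\hat\zeta_t+w_{t+1}=M_1\zeta_t-Ge_t+w_{t+1},\label{eq:state}\\
u_{t+1}&:=\zeta_{t+1}-\hat\zeta_t=D\hat\zeta_t+Fe_t+w_{t+1},\label{eq:u}
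\end{align}
where the $w_t$ are i.i.d.\ centred Gaussian vectors, non-degenerate by item 1. Thus, $b_t=1$ exactly when $u_t\notin\Phi$ or the last sample is $\kb$ steps old.

\subsection{Twins and Associated Metrics}
\begin{definition}[Twin]
Let $\eta\in[0,1]$, and let $V$ be a copy of $W$ that is independent of $(x_0,W)$. An \emph{$\eta$-twin} is the loop \eqref{eq:petc} driven by $W+\eta V$ from some initial state $x_0'$. Its variables are primed. A \emph{mismatch} is a time $t$ with $b_t'\neq b_t$.
\end{definition}
A twin may be a simulation fed with a measured disturbance, or a second plant in nearly the same environment. Fix a ball $X$ of positive radius. For $x_0$ uniform on $X$ and independent of $W$, and for a fixed $x_0'\in X$, the lower and upper \emph{mismatch rates} are
\[
\dlo(\eta)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\pr(b_t'\neq b_t),\qquad
\dup(\eta)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\pr(b_t'\neq b_t).
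\]

Two estimates are used repeatedly. First, by \eqref{eq:state}, the difference $\delta_t=\zeta_t'-\zeta_t$ satisfies
\begin{equation}\label{eq:delta}
|\delta_t|\leq\rho^t|\delta_0|+r_0+\eta Z_t,\qquad Z_t=\sum_{l=1}^t\rho^{t-l}|v_l|,
\end{equation}
where $r_0=\|G\|\diam\Phi/(1-\rho)$, and $v_t$ is obtained from $V$ as $w_t$ is from $W$. Note that $\sup_t\E Z_t<\infty$. Second, let $\F_t$ be generated by the initial states and by $(w_l,v_l)_{l\leq t}$. By \eqref{eq:u}, $u_t$ has a uniformly bounded density given $\F_{t-1}$ and $v_t$. Hence, the \emph{margin} $\mu_t=\operatorname{dist}(u_t,\partial\Phi)$ satisfies
\begin{equation}\label{eq:margin}
\pr(\mu_t\leq r\,|\,\F_{t-1},v_t)\leq C\min\{1,r\}\leq Cr^p,\qquad r\geq0,\quad 0<p\leq1 .
\end{equation}

\subsection{Problem Statement}
Estimate \eqref{eq:delta} keeps the states of a loop and its $0$-twin within a bounded distance. That distance is at least of the order of the threshold, so it gives no information on the decisions.
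\begin{problem}
Under Assumption \ref{ass}, determine: a) when a $0$-twin has only finitely many mismatches, b) the entropy rate of $(b_t)$ given $W$, and c) the exponent of the mismatch rates as $\eta\to0$.
\end{problem}

\section{Exponents Governing Reproducibility}
\subsection{The Replayed System}
\begin{proposition}\label{prop:erg}
Under Assumption \ref{ass}, the chain $(x_i)$ has a unique invariant law $\pi$, to which it converges in total variation. The law $\pi$ has a finite first moment, and a density that is bounded away from zero on every ball.
\end{proposition}
\begin{proof}
See Appendix \ref{app:kernel}.
\end{proof}
In particular, the sampling behaviour is stationary and mixing under $\pr_\pi$. Let $\overline s=\E_\pi s_1$. If the noise-free plant is sampled at the times $t_i$, its transition matrix from $t_0$ to $t_N$ is
\[
\Pi_N=M_{s_N}\cdots M_{s_1},\qquad\Pi_0=I .
\]
Let $\lambda_1\geq\dots\geq\lambda_n$ be the Lyapunov exponents of this product under $\pr_\pi$. For $p>0$, the numbers $a_N(p)=\sup_x\E_x\|\Pi_N\|^p$ are submultiplicative, by the Markov property. We define
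\[
\Lambda(p)=\lim_{N\to\infty}\tfrac1N\log a_N(p)=\inf_{N\geq1}\tfrac1N\log a_N(p),\qquad
\kappa=\sup\{p>0:\Lambda(p)<0\},
\]
with $\sup\emptyset=0$. The quantities $\lambda_j$, $\Lambda$ and $\kappa$ do not depend on the choice of norm.
\begin{proposition}\label{prop:kappa}
Under Assumption \ref{ass}:
\begin{enumerate}
\item $\kappa>0$ if and only if $\lambda_1<0$.
\item $\Lambda<0$ on $(0,\kappa)$, and $\Lambda>0$ on $(\kappa,\infty)$.
\item If $p>\kappa$, then for every sufficiently large $L$ there is $N\leq C\log L$ with $\pr_\pi(\|\Pi_N\|\geq L)\geq L^{-p}$. The constant $C$ does not depend on $L$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:kappa}.
\end{proof}
\begin{remark}
The moment $\E_x\|\Pi_N\|^p$ is at most the expected multiplicative reward of \cite{source} with reward function $(x,s)\mapsto\|M_s\|^p$ and $s_0=0$, with equality if $n=1$. If the supremum of that expectation over $x\in\real^n$ is below $1$ for a single horizon, then $\Lambda(p)<0$.
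\end{remark}

\subsection{Synchronization, Entropy and Mismatch Rates}
\begin{theorem}\label{thm:lock}
Let Assumption \ref{ass} hold, and let all loops be driven by the same $W$.
\begin{enumerate}
\item Suppose that $\lambda_1<0$, and consider the loops started from all points of a ball $X$. The number of checks at which they do not all take the same decision has finite expectation. Almost surely, their states approach each other exponentially fast, uniformly over $X$.
\item Suppose that $\lambda_1\geq0$. For every $x_0$ and Lebesgue-almost every $x_0'$, there are a.s.\ infinitely many mismatches.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
Item 1 is the case $\eta=0$ of the count in Section \ref{sec:upper}. For item 2, loops that agree forever force $\Pi_N$ to vanish along the visits of $(x_i)$ to a ball, and this implies $\lambda_1<0$. The details are in Appendix \ref{app:main}.
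\end{proof}

\begin{theorem}\label{thm:entropy}
Let Assumption \ref{ass} hold, and let $x_0$ be uniform on $X$ and independent of $W$. Then
\[
\lim_{T\to\infty}\frac1TH(b_1,\dots,b_T\,|\,W)=\mathsf H:=\frac1{\overline s}\sum_{j=1}^n\lambda_j^+ .
\]
Consequently, any binary estimates $\tilde b_t$ computed from the whole path $W$, and from randomness independent of $(x_0,W)$, satisfy $\liminf_T\frac1T\sum_{t=1}^T\pr(\tilde b_t\neq b_t)\geq H_2^{-1}(\mathsf H)$.
\end{theorem}
\begin{proof}[Proof Sketch]
We estimate the volume of the set of initial states that give the observed decisions, from above by \eqref{eq:delta} and from below by \eqref{eq:margin}. The details are in Appendix \ref{app:main}.
\end{proof}

\begin{theorem}\label{thm:mismatch}
Under Assumption \ref{ass},
\[
\lim_{\eta\downarrow0}\frac{\log\dlo(\eta)}{\log\eta}=\lim_{\eta\downarrow0}\frac{\log\dup(\eta)}{\log\eta}=\min\{1,\kappa\}.
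\]
If $\kappa>1$, then $c\eta\leq\dlo(\eta)\leq\dup(\eta)\leq C\eta$ for all small $\eta$. If $\lambda_1>0$, then $\dlo(\eta)\geq H_2^{-1}(\mathsf H)>0$ for all $\eta\in[0,1]$.
\end{theorem}
When $0<\kappa<1$, the noise determines the traffic in the sense of Theorem \ref{thm:lock}, but it has to be known very accurately: a mismatch rate $d\to0$ corresponds to an error $\eta=d^{1/\kappa+o(1)}$. Theorem \ref{thm:mismatch} is proved in the next section.

\section{Bounding the Mismatch Rates}
\subsection{Lower Bounds on Mismatch Rates}
A mismatch can be caused by a small margin, or by a stretch of the schedule that amplifies the error $\eta v_t$. Each mechanism gives a lower bound.
\begin{lemma}\label{lem:lower}
There are constants $c,C_1$ such that, for all small $\eta>0$ and all $N\geq1$,
\[
\dlo(\eta)\geq c\eta\qquad\text{and}\qquad
\dlo(\eta)\geq\frac{\pr_\pi(\|\Pi_N\|\geq C_1/\eta)}{2\kb(N+1)} .
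\]
\end{lemma}
\begin{proof}
By \eqref{eq:state}, $\E|\zeta_t'|$ is bounded in $t$ and $\eta$. Choose $R$ with $\pr(|\zeta_t'|>R)\leq1/(2\kb)$. The twin samples at least once in every $\kb$ steps, so the events $\{b_t'=1,\ |\zeta_t'|\leq R\}$ have long-run average probability at least $1/(2\kb)$. On such an event, $u_{t+1}'=y+\eta v_{t+1}$ with $y=D\zeta_t'+w_{t+1}$. With conditional probability at least $c\eta$, the first coordinate of $y$ is within $\eta$ of $\epsilon$ and the others lie in $[-\epsilon/2,\epsilon/2]$.

Condition on $\F_t$ and on such a $w_{t+1}$, and let $\eta\leq\epsilon/2$. Then $b_{t+1}$ is fixed. We have $b_{t+1}'=1$ if the first coordinate of $v_{t+1}$ exceeds $1$. Since $\kb\geq2$, we have $b_{t+1}'=0$ if $v_{t+1}\in[-2,-1]\times[-1,1]^{n-1}$. Both events have probability at least $c$, and the first bound follows.

For the second bound, let $r=\diam X+r_0+4\sup_t\E Z_t$, and condition on $(x_0,W)$. By \eqref{eq:delta}, at every time, $|\delta_t|>r$ has conditional probability at most $1/4$. For $i\geq1$, the window $[t_i,t_{i+N}]$ and the matrix $\Pi=M_{s_{i+N}}\cdots M_{s_{i+1}}$ are fixed by the conditioning. If the window contains no mismatch, then $\delta_{t_{i+N}}$ equals
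\[
\Xi:=\Pi\delta_{t_i}+\eta\cdot(\text{a fixed linear function of }v_{t_i+1},\dots,v_{t_{i+N}}).
\]
By \eqref{eq:state}, $\Xi$ is the sum of $\eta\Pi v_{t_i}$ and a vector independent of $v_{t_i}$. Projecting on the top left singular vector of $\Pi$ gives $\pr(|\Xi|\leq r\,|\,x_0,W)\leq Cr/(\eta\|\Pi\|)$. Choose $C_1$ so that this is at most $1/4$ when $\|\Pi\|\geq C_1/\eta$. In that case, the window contains a mismatch with conditional probability at least $1/2$.

By Proposition \ref{prop:erg}, $\pr(\|\Pi\|\geq C_1/\eta)\to\pr_\pi(\|\Pi_N\|\geq C_1/\eta)$ as $i\to\infty$. Each time belongs to at most $N+1$ windows, and the $i$-th window ends by time $\kb(i+N)$. Summing over $i$ completes the proof.
\end{proof}

\subsection{Upper Bounds on Mismatch Rates}\label{sec:upper}
Here, we consider simultaneously the $\eta$-twins started from all points of $X$, all driven by the same $W+\eta V$.\footnote{Events that quantify over these twins up to a finite time are measurable, since they are projections of semialgebraic sets, or complements of such projections.} The original loop also starts in $X$.
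\begin{lemma}\label{lem:upper}
Suppose that $\Lambda(p)<0$ for some $p\in(0,1]$. For all $\eta\in[0,1]$ and all $T$, the expected number of times $t\leq T$ at which some twin has a mismatch is at most $C(1+T\eta^p)$.
\end{lemma}
\begin{proof}
\emph{Step 1: propagation of differences.} Let $\Delta_t=(\zeta_t'-\zeta_t,\ \hat\zeta_t'-\hat\zeta_t)$. If $b_t'=b_t$, then
\[
\Delta_t=\Gamma_{b_t}\Delta_{t-1}+\eta(v_t,b_tv_t),\qquad
\Gamma_0=\begin{bmatrix}F&G\\0&I\end{bmatrix},\quad
\Gamma_1=\begin{bmatrix}F&G\\F&G\end{bmatrix}.
\]
Set $\Psi_{t,l}=\Gamma_{b_t}\cdots\Gamma_{b_{l+1}}$, which depends only on the original loop. The range of $\Gamma_1$ consists of vectors $(y,y)$, and an intersampling interval of length $s$ maps $(y,y)$ to $(M_sy,M_sy)$. Let $t-l>2\kb$, and let $t_i,\dots,t_{i+N}$ be the sampling times in $(l,t]$. Then $\|\Psi_{t,l}\|\leq C\|M_{s_{i+N}}\cdots M_{s_{i+1}}\|$ and $N\geq(t-l)/\kb-2$. Sum over the possible values of $N$, apply the strong Markov property at $t_i$, and use $\Lambda(p)<0$. This gives $\theta\in(0,1)$ with
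\begin{equation}\label{eq:psi}
\E\big[\|\Psi_{t,l}\|^p\,\big|\,\F_l\big]\leq C\theta^{t-l}.
\end{equation}
After enlarging $C$, this holds for all $t\geq l$.

\emph{Step 2: counting separations.} Fix a small $\beta\in(0,1]$, to be chosen below. Call $t$ a \emph{contact} if all loops sample at $t$ and $|\delta_t|\leq\beta$ for all twins. Let $\tau_1$ be the first contact, $\tilde\tau_j$ the first mismatch of any twin after $\tau_j$, and $\tau_{j+1}$ the first contact after $\tilde\tau_j$. Let $n_T=\#\{j:\tilde\tau_j\leq T\}$.

Just before $t=\tilde\tau_j$, all loops have the same last sampling time. Hence, for some twin, exactly one of $u_t,u_t'$ lies in $\Phi$. By Step 1,
\[
\mu_t\leq|u_t'-u_t|\leq C_2\beta\|\Psi_{t-1,\tau_j}\|+S_t,\qquad
S_t:=C_2\eta\Big(|v_t|+\sum_{l=1}^{t-1}\|\Psi_{t-1,l}\||v_l|\Big),
\]
for a constant $C_2$. Thus, either $\mu_t\leq2S_t$, or the event
\[
\mathcal E_j=\{\mu_l\leq2C_2\beta\|\Psi_{l-1,\tau_j}\|\text{ for some }l>\tau_j\}
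\]
occurs. Since $p\leq1$ and $(v_l)$ is independent of $\Psi$, estimates \eqref{eq:margin} and \eqref{eq:psi} give
\[
\pr(\mu_t\leq2S_t)\leq C\,\E S_t^p\leq C\eta^p\quad\text{for every }t,\qquad
\pr(\mathcal E_j\,|\,\F_{\tau_j})\leq C\beta^p\quad\text{on }\{\tau_j<\infty\}.
\]
Choose $\beta$ so that the last bound is at most $1/2$. At most $n_T+1$ of the $\tau_j$ lie in $[0,T]$. Therefore $\E n_T\leq\frac12(\E n_T+1)+CT\eta^p$, that is,
\begin{equation}\label{eq:breaks}
\E n_T\leq1+CT\eta^p .
\end{equation}

\emph{Step 3: recovery.} Call a time \emph{loose} if it lies in $[0,\tau_1)$ or in some $[\tilde\tau_j,\tau_{j+1})$. Every mismatch occurs at a loose time. Suppose that $\eta Z_t\leq1$. Then $|\delta_t|\leq r_1:=\diam X+r_0+1$ for all twins. If also
\begin{equation}\label{eq:smallv}
|v_{t+1}|\leq(1-\rho)\beta/2,
\end{equation}
then $\eta Z_{t+1}\leq1$, and $|u_{t+1}'-u_{t+1}|\leq r_2$ for all twins and a constant $r_2$. If, in addition, $u_{t+1}\notin\Phi+\ball_{r_2}$, then all loops sample at $t+1$. The Gaussian measures of the translates of a bounded set are bounded away from $1$. Hence, these two conditions hold together with conditional probability at least $c$, whatever the current states.

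After a step at which all loops sample, the differences evolve by $\delta\mapsto M_1\delta+\eta v$. Choose $\ell$ with $\rho^{\ell-1}r_1\leq\beta/2$. If the two conditions hold at $\ell$ consecutive steps, then $|\delta_{t+\ell}|\leq\beta$ by \eqref{eq:smallv}, and $t+\ell$ is a contact. Consequently, if $t$ is loose and $\eta Z_t\leq1$, then some $\tau_j$ lies in $(t,t+\ell]$ with conditional probability at least $c^\ell$. Summing over $t$ gives
\[
c^\ell\,\E\#\{t\leq T:\ t\text{ is loose},\ \eta Z_t\leq1\}\leq\ell\,(\E n_{T+\ell}+1).
\]
Finally, $\pr(\eta Z_t>1)\leq C\eta\leq C\eta^p$. Together with \eqref{eq:breaks}, this shows that the expected number of loose times up to $T$ is at most $C(1+T\eta^p)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:mismatch}}]
By Lemma \ref{lem:upper} and Proposition \ref{prop:kappa}, $\dup(\eta)\leq C\eta^p$ whenever $0<p\leq1$ and $p<\kappa$. If $\kappa=0$, we use $\dup\leq1$. By Lemma \ref{lem:lower} and item 3 of Proposition \ref{prop:kappa}, for small $\eta$ we have $\dlo(\eta)\geq c\eta$, and also $\dlo(\eta)\geq c\eta^p/\log(1/\eta)$ for each $p>\kappa$. The first two claims follow. The third is Theorem \ref{thm:entropy} with $\tilde b_t=b_t'$.
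\end{proof}

\section{Examples}
We first consider the planar example of \cite{source}, which has checking period $0.006$, $\kb=3$, $B_w=2.5I$, and
\[
A=\begin{bmatrix}-4&3\\-2&1\end{bmatrix},\qquad A+BK=\begin{bmatrix}-6&6\\-2&1\end{bmatrix}.
\]
In the basis $(3,2),(2,1)$, these matrices become $\left[\begin{smallmatrix}-2&-1\\0&-1\end{smallmatrix}\right]$ and $\operatorname{diag}(-2,-3)$. The transition matrix over a time $r\in(0,0.018]$ is $I+\int_0^re^{Ar'}dr'(A+BK)$. Its induced maximum norm in this basis is at most $1-2r+(e^{3r}-1-3r)<1$. Hence $\kappa=\infty$. For every threshold, common noise synchronizes the transmissions of this loop, and the mismatch rates are of order exactly $\eta$.

The other regimes occur already in dimension one. If $n=1$ and $B\neq0$, the gain can place $m:=M_1$ anywhere in $(-1,1)$, and
\[
M_s=1-(1-m)(1+F+\dots+F^{s-1}),\qquad F=e^A>0 .
\]
Let $m_*=1-2/(1+F+\dots+F^{\kb-1})$, which lies in $(-1,1)$.
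\begin{theorem}\label{thm:scalar}
Let $n=1$, and fix any $A$, $B\neq0$, $B_w\neq0$, $\epsilon>0$ and $2\leq\kb<\infty$.
\begin{enumerate}
\item If $m\in(m_*,1)$, then $\kappa=\infty$.
\item There is $m_0\in(-1,m_*)$ such that $\lambda_1>0$, and hence $\kappa=0$, for all $m\in(-1,m_0]$.
\item For every $p\in(0,\infty)$, there is $m\in(m_0,m_*)$ with $\kappa=p$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:scalar}.
\end{proof}
\begin{remark}
The positive exponent in item 2 is caused by the noise. Without noise, $x_N=\Pi_Nx_0$ is bounded by \eqref{eq:state}, so the scalar $\Pi_N$ is bounded whenever $x_0\neq0$. With noise of any intensity, there are stabilizing gains for which $|\Pi_N|$ grows exponentially.
\end{remark}

\section{Conclusion}
For linear stochastic PETC under Assumption \ref{ass}, the dependence of the traffic on the noise is governed by the replayed system. The sign of its top Lyapunov exponent decides synchronization, its positive exponents give the entropy that the noise leaves unexplained, and its critical moment order gives the exponent of the mismatch rates.

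We leave open: a) the treatment of loops without a maximum intersampling time, b) the exact order of the mismatch rates when $\lambda_1\leq0$ and $\kappa\leq1$, where we have determined only the exponent, and c) the certified computation of $\kappa$, for instance with the abstractions of \cite{source}.

\section{Appendix}
\subsection{A Technical Lemma and Proof of Proposition \ref{prop:erg}}\label{app:kernel}
As observed in \cite{source}, the transition probabilities of the sampling behaviour are Gaussian integrals. While the value $x$ is held, $(u_1,\dots,u_{s-1},\zeta_s)$ is the sum of a linear function $L_sx$ and an invertible linear image of $(w_1,\dots,w_s)$. Let $\varphi_s$ be the centred Gaussian density of this image. Then $\pr_x(s_1=s,\ x_1\in dy)=Q_s(x,y)dy$, where
\begin{equation}\label{eq:kernel}
Q_s(x,y)=\chi_s(y-x)\int_{\Phi^{s-1}}\varphi_s\big((u,y)-L_sx\big)du .
\end{equation}
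Here, $\chi_{\kb}=1$, and $\chi_s$ is the indicator of $\real^n\setminus\Phi$ for $s<\kb$. The integral is positive and continuous in $(x,y)$.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:erg}}]
By \eqref{eq:u}, $x_1=M_1x_0+Fe_{s_1-1}+w_{s_1}$. Since $|w_{s_1}|\leq\sum_{l\leq\kb}|w_l|$, we obtain
\begin{equation}\label{eq:drift}
\E_x|x_1|\leq\|M_1\||x|+C .
\end{equation}
As $Q_{\kb}$ is positive and continuous, Harris' theorem applies. By invariance, $\pi$ has the density $\sum_s\int Q_s(x,\cdot)\pi(dx)$, which is bounded away from zero on balls.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $\Phi\subseteq\ball_R$, and let $\nu$ be uniform on $\ball_{R+1}$. Uniformly in $x\in\ball_R$:
\begin{enumerate}
\item As laws of $(s_i,x_i)_{i\geq1}$, we have $\pr_x\leq C\pr_\nu$ and $\pr_x\leq C\pr_\pi$.
\item For every word $\omega\in\{1,\dots,\kb\}^\ell$ with $\ell\geq2$, there is $c_\omega>0$ with $\pr_x((s_1,\dots,s_\ell)=\omega,\ x_\ell\in\cdot)\geq c_\omega\nu$.
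\end{enumerate}
\end{lemma}
\begin{proof}
We have $\pi\geq c\nu$. Thus, for item 1, it suffices to show that $Q_s(x,y)\leq C\int Q_s(x',y)\nu(dx')$. If $|y|>2R+1$, then $\chi_s(y-x')=1$ on $\ball_{R+1}$. A centred Gaussian density satisfies
\[
\varphi(a+a')+\varphi(a-a')\geq2\varphi(a)\varphi(a')/\varphi(0).
\]
Averaging \eqref{eq:kernel} over $x'\in x+\ball_1$ therefore gives the claim. If $|y|\leq2R+1$, then $Q_s(x,y)\leq C$, whereas $\int Q_s(x',y)\nu(dx')\geq c(\vol\ball_{R+1}-\vol\Phi)>0$.

For item 2, restrict $x_1,\dots,x_{\ell-1}$ to fixed unit balls that are far from each other and from $\ball_{R+1}$, and let $x_\ell\in\ball_{R+1}$. All the factors $\chi_s$ then equal $1$, so the joint density is bounded below.
\end{proof}

We also need an estimate outside a ball. As $D$ is invertible, $\pr_x(s_1\geq2)=\pr(Dx+w_1\in\Phi)\to0$ when $|x|\to\infty$. Since $\|M_1\|<1$, for every $p>0$ there is $\theta\in(0,1)$ such that, for all large $R$,
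\begin{equation}\label{eq:outside}
\E_x\|M_{s_1}\|^p\leq\theta\qquad\text{for all }x\notin\ball_R .
\end{equation}
With $J=\min\{i\geq0:x_i\in\ball_R\}$, the process $\theta^{-N}\prod_{i\leq N}\|M_{s_i}\|^p$ stopped at $J$ is then a supermartingale.

\subsection{Proof of Proposition \ref{prop:kappa}}\label{app:kappa}
By H\"older's inequality, $\Lambda$ is convex and $\Lambda(p)/p$ is non-decreasing. Moreover, $\Lambda(p)\geq p\lambda_1$, and $\Lambda(p')\leq\Lambda(p)+C(p'-p)$ for $p'>p$. In particular, $\Lambda$ is either finite everywhere or identically $-\infty$.

In Steps 1 and 2, we keep the process $(s_i,x_i)$, but allow the matrices multiplied along it to be \emph{any} family $M_1,\dots,M_{\kb}$ of square matrices with $M_1$ Schur. Estimate \eqref{eq:outside} remains valid in a suitable norm.

\paragraph{Step 1: if $\lambda_1<0$, then $\Lambda(q)<0$ for some $q>0$.}
Take $R,\theta$ from \eqref{eq:outside} with $p=1$, and choose $\vartheta$ with $\max\{\theta,e^{\lambda_1}\}<\vartheta<1$. The variable $U=\sup_N\vartheta^{-N}\|\Pi_N\|$ is finite $\pr_\pi$-a.s. Split the product at $J$. The maximal inequality for supermartingales and item 1 of Lemma \ref{lem:kernel} give
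\[
\sup_x\pr_x(U>r^2)\leq1/r+C\pr_\pi(U>r)\to0\qquad\text{as }r\to\infty .
\]
Hence, the uniformly bounded variables $U_N=\max\{\frac1N\log\|\Pi_N\|,\log\vartheta\}$ tend to $\log\vartheta$ in probability, uniformly in $x$. Fix $N$ with $\sup_x\E_xU_N<0$. For small $q>0$,
\[
a_N(q)\leq\sup_x\E_xe^{qNU_N}\leq1+qN\sup_x\E_xU_N+Cq^2N^2<1 .
\]

\paragraph{Step 2: if the family is irreducible and $\Lambda(p)\leq0$ for some $p>0$, then $\lambda_1<0$.}
Irreducible means that there is no non-trivial common invariant subspace. We may assume that $p\leq1$ and that the matrices are not all zero. Take $R,\nu$ as in Lemma \ref{lem:kernel}. For $z\in[1/2,1)$, define the finite quantities
\[
f(x,y)=\sum_{N\geq0}z^N\E_x|\Pi_Ny|^p,\qquad g(y)=\int f(x,y)\nu(dx),\qquad g^*=\sup_{|y|=1}g(y).
\]
The function $g$ is subadditive and absolutely homogeneous of degree $p$. For $x\in\ball_R$, Lemma \ref{lem:kernel} gives $f(x,y)\leq Cg(y)$. It also gives $f(x,y)\geq2^{-\ell}c_\omega g(M_\omega y)$ for every word $\omega$ of length $\ell\geq2$, where $M_\omega$ is the corresponding product.

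The common kernel of the matrices is invariant, hence zero. Thus, for $y\neq0$, the vectors $M_\omega y$ span a non-zero invariant subspace, which is the whole space. By compactness of the unit sphere, there is a finite set $\Omega$ of such words with the following property: for any unit vector $y$, every unit vector is a linear combination of $\{M_\omega y:\omega\in\Omega\}$ with uniformly bounded coefficients. Hence, $g^*\leq C\sum_{\omega\in\Omega}g(M_\omega y)$ for $|y|=1$, and
\begin{equation}\label{eq:comparable}
c\,g^*|y|^p\leq f(x,y)\leq C\,g^*|y|^p,\qquad x\in\ball_R,
\end{equation}
with constants independent of $z$.

For fixed $y$, the process $Y_N=z^Nf(x_N,\Pi_Ny)$ is a supermartingale. With the constants of \eqref{eq:comparable}, choose $\ell\geq2$ such that $C\|M_1^\ell\|^p\leq c/4$. Suppose that $x_N\in\ball_R$. By Lemma \ref{lem:kernel}, with conditional probability at least some $q_0>0$, the next $\ell$ intersampling times equal $1$ and $x_{N+\ell}\in\ball_R$. In that case, $Y_{N+\ell}\leq Y_N/4$. Using $\sqrt r=\frac12(1+r)-\frac12(1-\sqrt r)^2$, we obtain
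\[
\E\big[\sqrt{Y_{N+\ell}}\,\big|\,\F_{t_N}\big]\leq(1-q_0/8)\sqrt{Y_N}\qquad\text{on }\{x_N\in\ball_R\}.
\]
Therefore, $\sqrt{Y_{j\ell}}\,(1-q_0/8)^{-\#\{i<j\,:\,x_{i\ell}\in\ball_R\}}$ is a non-negative supermartingale in $j$, and it is a.s.\ bounded. Under $\pr_\pi$, the count in the exponent is asymptotic to $\pi(\ball_R)j$. Let $y$ run over a basis, and use \eqref{eq:comparable} along the $j$ with $x_{j\ell}\in\ball_R$. This yields
\[
\tfrac\ell2(\log z+p\lambda_1)\leq\pi(\ball_R)\log(1-q_0/8).
\]
Neither $\ell$ nor $q_0$ depends on $z$. Letting $z\uparrow1$ gives $\lambda_1<0$.

\paragraph{Step 3: items 1 and 2.}
We return to the original matrices, and claim that $\Lambda(p)\leq0$ for some $p>0$ implies $\kappa>0$. Put the matrices simultaneously in block-triangular form with irreducible diagonal blocks. Each diagonal family inherits the bound $\Lambda(p)\leq0$ and the Schur property. By Steps 2 and 1, there is a common $q\in(0,1]$ for which the $q$-th moments of all diagonal products decay exponentially, uniformly in $x$.

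Each block of $\Pi_N$ is a sum of $O(N^n)$ terms. Each term consists of fewer than $n$ bounded factors and of at most $n$ diagonal products, over disjoint index intervals of total length at least $N-n$. By the Markov property, $a_N(q)\leq CN^n\theta^N$ for some $\theta<1$. This proves the claim.

Item 1 follows from Step 1 and $\Lambda(p)\geq p\lambda_1$. Monotonicity of $\Lambda(p)/p$ gives $\Lambda<0$ on $(0,\kappa)$. If $\kappa=0$, the claim gives $\Lambda>0$ everywhere. If $0<\kappa<\infty$, then $\Lambda$ is convex, negative before $\kappa$ and non-negative after it, so it is positive on $(\kappa,\infty)$.

\paragraph{Step 4: item 3.}
We use the standard tilting argument of large deviations. Choose $q\in(\kappa,p)$ at which $\Lambda$ is differentiable. Then $\alpha:=\Lambda'(q)\geq\Lambda(q)/q>0$. Let $\overline a_N=\E_\pi\|\Pi_N\|^q$. Splitting at $J$, and using \eqref{eq:outside} with exponent $q$ and Lemma \ref{lem:kernel}, we get
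\[
e^{N\Lambda(q)}\leq a_N(q)\leq C\sum_{j=0}^N\theta^j\,\overline a_{N-j}.
\]
Let $j(N)$ index the largest term, and set $N'=N-j(N)$. Since $\max_{i\leq N}\overline a_i\leq e^{N\Lambda(q)+o(N)}$, we have $j(N)=o(N)$ and $\overline a_{N'}\geq e^{N\Lambda(q)-o(N)}$.

Choose $\xi>0$ with $q(\alpha+\xi)<p(\alpha-\xi)$. For $r\in(0,q)$, the events $\|\Pi_{N'}\|>e^{(\alpha+\xi)N}$ and $\|\Pi_{N'}\|<e^{(\alpha-\xi)N}$ contribute to $\overline a_{N'}$ at most
\[
e^{-r(\alpha+\xi)N}a_{N'}(q+r)\qquad\text{and}\qquad e^{r(\alpha-\xi)N}a_{N'}(q-r),
\]
respectively. For a small fixed $r$, both are exponentially smaller than $e^{N\Lambda(q)}$, because $\alpha=\Lambda'(q)$. The remaining event thus contributes at least $1$ for large $N$, and
\[
\pr_\pi\big(\|\Pi_{N'}\|\geq e^{(\alpha-\xi)N}\big)\geq e^{-q(\alpha+\xi)N}.
\]
Taking $N=\lceil\log L/(\alpha-\xi)\rceil$ proves item 3, with horizon $N'$.\qed

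\subsection{Proofs of Theorems \ref{thm:lock} and \ref{thm:entropy}}\label{app:main}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:lock}}]
If $\lambda_1<0$, then $\Lambda(p)<0$ for some $p\in(0,1]$, by Proposition \ref{prop:kappa}. The proof of Lemma \ref{lem:upper} with $\eta=0$ shows that the total number of loose times has finite expectation. Hence, a.s., there is $j$ with $\tau_j<\infty=\tilde\tau_j$. For $t\geq\tau_j$, every twin satisfies $\Delta_t=\Psi_{t,\tau_j}\Delta_{\tau_j}$. By \eqref{eq:psi} and the Borel--Cantelli lemma, a.s., $\|\Psi_{t,l}\|$ decays exponentially in $t$ for every $l$. This proves item 1.

Suppose that the conclusion of item 2 fails for some $x_0$. We show that $\lambda_1<0$. Start $n+1$ further loops at points $y^0,\dots,y^n$ that are i.i.d.\ with law $\pi$ and independent of $W$. As $\pi$ has a positive density, with positive probability the decisions from $y^0$ differ from those from $x_0$ in finitely many places. Given $W$, there are only countably many such decision sequences. Thus, with positive probability, the conditional law given $W$ of the decision sequence from $y^0$ has an atom. The $n+1$ sequences are conditionally i.i.d., so the event $\mathcal E$ that they all coincide has positive probability.

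Let $x_i$ and $\Pi_i$ now refer to the loop started at $y^0$, and fix $R,\xi>0$. Suppose that the loops have agreed up to $t_i$, that $x_i\in\ball_R$, and that $|\Pi_i(y^j-y^0)|\geq\xi$ for some $j$. At the next check, loops $0$ and $j$ test $u=Dx_i+w_{t_i+1}$ and $u+D\Pi_i(y^j-y^0)$, respectively. Since $D$ is invertible, the set of $u\in\Phi$ for which the second vector lies outside $\Phi$ has volume bounded below. As $\kb\geq2$, the two loops disagree with conditional probability at least $c(R,\xi)>0$.

By the conditional Borel--Cantelli lemma, this situation arises only finitely often, a.s.\ on $\mathcal E$. The vectors $y^j-y^0$ a.s.\ form a basis. Hence, a.s.\ on $\mathcal E$ and for every integer $R$, we have $\Pi_i\to0$ along the indices with $x_i\in\ball_R$. Consequently, for some $R$ and $\ell$, the event
\[
\mathcal A=\{x_0\in\ball_R,\ \text{ and }\ \|\Pi_i\|\leq\tfrac12\text{ for all }i\geq\ell\text{ with }x_i\in\ball_R\}
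\]
has $\pr_\pi(\mathcal A)>0$. It remains to pass from decay to exponential decay, in the spirit of \cite{bp}. By the ergodic theorem, the indices at which the shifted path belongs to $\mathcal A$ have density $\pr_\pi(\mathcal A)$. Let $i_1<i_2<\dots$ be every $\ell$-th of them. Then $\|\Pi_{i_k}\|\leq2^{1-k}\|\Pi_{i_1}\|$ and $i_k/k\to\ell/\pr_\pi(\mathcal A)$. Thus, $\lambda_1<0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:entropy}}]
Let $X_T$ be the set of $x'\in X$ that give the same $b_1,\dots,b_T$ as $x_0$, under the same $W$. With $I_T=-\log(\vol X_T/\vol X)$, we have $H(b_1,\dots,b_T|W)=\E I_T$. Let $N$ be the number of sampling times in $(0,T]$. The law of $x_0$ is absolutely continuous with respect to $\pi$. Hence, a.s., $N/T\to1/\overline s$ and the conclusions of Oseledets' theorem hold.

If $x'\in X_T$, then $|x'-x_0|\leq C$, and $|\Pi_N(x'-x_0)|=|\delta_{t_N}|\leq C$ by \eqref{eq:delta}. In a basis of right singular vectors of $\Pi_N$, this gives
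\[
\vol X_T\leq C\prod_{j=1}^n\max\{1,\sigma_j(\Pi_N)\}^{-1}.
\]
Thus, $\liminf I_T/T\geq\mathsf H$ a.s.

For the converse, the constants may be random. By \eqref{eq:margin} and the Borel--Cantelli lemma, a.s., $\mu_t\geq ct^{-2}$ for all $t\geq1$. If the loop from $x'$ agrees with the original one before time $t\in(t_i,t_{i+1}]$, then
\[
u_t'-u_t=(M_{t-t_i}-I)\Pi_i(x'-x_0),
\]
and the loops also agree at $t$ if this vector is shorter than $\mu_t$. The point $x_0$ is a.s.\ interior to $X$. By induction on $t$, the set $X_T$ therefore contains every $x'$ with $\max_{0\leq i\leq N}|\Pi_i(x'-x_0)|\leq cT^{-2}$. Fix $\xi>0$. The Oseledets basis satisfies $|\Pi_iy_j|\leq Ce^{(\lambda_j^++\xi)i}$ for all $i$, so
\[
X_T\supseteq x_0+\Big\{\sum_j\alpha_jy_j:\ |\alpha_j|\leq cT^{-2}e^{-(\lambda_j^++\xi)N}\Big\}.
\]
Letting $\xi\downarrow0$ gives $\limsup I_T/T\leq\mathsf H$ a.s.

There are at most $2^T$ decision sequences, so $\pr(I_T>T\log2+r)\leq e^{-r}$. Hence, $I_T/T$ is uniformly integrable, and $\E I_T/T\to\mathsf H$. Finally, conditioning on independent randomness does not change the entropy. By Fano's inequality and concavity,
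\[
\frac1TH(b_1,\dots,b_T|W)\leq H_2\Big(\frac1T\sum_{t=1}^T\pr(\tilde b_t\neq b_t)\Big),
\]
which gives the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:scalar}}\label{app:scalar}
For $m\in(m_*,1)$, all $|M_s|$ are less than $1$, which gives item 1.

\paragraph{Item 2.}
Let $m=-1+\gamma$ with $\gamma>0$ small. The constants in this paragraph do not depend on $\gamma$. For $s\geq2$, we have $|M_s|\geq(2-\gamma)(1+F)-1\geq1+F$. Hence,
\begin{equation}\label{eq:scalar}
\lambda_1=\E_\pi\log|M_{s_1}|\geq\log(1-\gamma)+\pr_\pi(s_1\geq2)\log(1+F).
\end{equation}
We bound the probability with the test function $|x|^{1/2}$. For $|r|\leq1$, we have $\sqrt{1+r}+\sqrt{1-r}\leq2-r^2/4$. Since $w_1$ is symmetric with Gaussian tails, $\E|y+w_1|^{1/2}\leq|y|^{1/2}-c|y|^{-3/2}$ for large $|y|$. On $\{s_1=1\}$, we have $x_1=mx+w_1$. By \eqref{eq:drift} and the Cauchy--Schwarz inequality, the event $\{s_1\geq2\}$ contributes at most $Ce^{-cx^2}$ to $\E_x|x_1|^{1/2}$. Thus, there is $R$, independent of $\gamma$, such that
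\[
\E_x|x_1|^{1/2}-|x|^{1/2}\leq-\tfrac\gamma2|x|^{1/2}-c|x|^{-3/2}\leq-c\gamma^{3/4},\qquad|x|>R .
\]
The last inequality follows by comparing $|x|$ with $\gamma^{-1/2}$. On $\ball_R$, the left-hand side is at most $C$. Its integral with respect to $\pi$ is zero, so $\pi(\ball_R)\geq c\gamma^{3/4}$. Moreover, $\pr_x(s_1\geq2)\geq c$ on $\ball_R$. Then \eqref{eq:scalar} gives $\lambda_1\geq-2\gamma+c\gamma^{3/4}$, which is positive for small $\gamma$.

\paragraph{Item 3.}
Fix $p>0$, and choose $R,\theta$ so that \eqref{eq:outside} holds for all $m\in[m_0,m_*]$. Let $J_1=\min\{i\geq1:x_i\in\ball_R\}$. On $C(\ball_R)$, define
\[
\mathcal K_mf(x)=\E_x\big[|\Pi_{J_1}|^pf(x_{J_1});\ J_1<\infty\big].
\]
By \eqref{eq:outside}, $\E_x[|\Pi_j|^p;\ J_1\geq j]\leq C\theta^j$, uniformly in $x\in\real$ and $m$. By \eqref{eq:kernel} and Scheff\'e's lemma, the law of $(s_i,x_i)_{1\leq i\leq j}$ is continuous in $(x,m)$ in total variation, for each $j$. Hence, so is the kernel of $\mathcal K_m$, uniformly on $\ball_R\times[m_0,m_*]$. It follows that $\mathcal K_m$ is norm-continuous in $m$, and compact by the Arzel\`a--Ascoli theorem. Since $|M_{\kb}|\geq1$ and $Q_{\kb}>0$, the Krein--Rutman theorem applies. The spectral radius $r(m)$ is thus continuous, and it has an eigenfunction $f>0$.

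Extend $f$ to $|x|>R$ by the expectation that defines $\mathcal K_mf(x)$. The extension is bounded and non-negative. Let $\mathcal Lg(x)=\E_x[|M_{s_1}|^pg(x_1)]$, so that $\mathcal L^N1(x)=\E_x|\Pi_N|^p$. Then $\mathcal Lf=r(m)f$ on $\ball_R$, and $\mathcal Lf=f$ elsewhere. Moreover, $\mathcal L1\leq\theta+Cf$. If $r(m)\leq1$, iteration gives
\[
\mathcal L^N1\leq\theta^N+Cf/(1-\theta),
\]
so $\Lambda(p)\leq0$. If $r(m)=1$, then also $\mathcal L^N1\geq f/\sup f$, so $\Lambda(p)=0$.

At $m_0$, we have $\Lambda(p)\geq p\lambda_1>0$, and hence $r(m_0)>1$. At $m_*$, all $|M_s|\leq1$, while $|M_1|<1$ and $\pr_x(s_1=1)>0$. Hence, $\mathcal K_{m_*}1<1$ on $\ball_R$, and $r(m_*)<1$. Some $m\in(m_0,m_*)$ therefore has $r(m)=1$ and $\Lambda(p)=0$. By item 2 of Proposition \ref{prop:kappa}, $\kappa=p$ for this $m$.\qed

\end{document}
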